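\documentclass[12pt,a4paper]{article}
\usepackage[DIV=13]{typearea}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\vecop}{\operatorname{vec}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\fro}[1]{\lVert #1\rVert_{\mathrm F}}
\newcommand{\loss}{\mathcal{L}}
\allowdisplaybreaks

\title{Exact and Optimal Rates for Principal Components\\ in Fractional Factor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\paragraph{Abstract.}
We determine the exact order of the error of principal components when both the factors and the idiosyncratic errors are fractionally integrated and possibly nonstationary. For a factor of order $d>1/2$ and errors of order $0<\delta<d$, the mean squared error has the order of the error under known loadings plus $T^{4\delta-2d-1}$, whatever the ratio of the panel dimensions. Consistency therefore ends at $\delta=(2d+1)/4$, before the components become spurious. We also derive the minimax rate for the factor space. An eigenvalue ratio rule that chooses between levels and differences attains it without knowing $d$ or $\delta$, and loses a logarithm only if $d-\delta=1/2$.

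\paragraph{Keywords.}
Long memory, factor model, principal components, fractional cointegration, minimax rate

\paragraph{JEL-Classification.}
C13, C32, C38

\section{Introduction}
Following \citet{SW02} and \citet{BN02}, principal components (PC) have become the usual way to extract common factors from $N$ series observed over $T$ periods. For stationary, weakly dependent data, their mean squared error is $O_p(N^{-1}+T^{-2})$ \citep{BN23}. \citet{Bai04} covers $I(1)$ factors with stationary errors. If the errors have unit roots, PC in levels can be spurious \citep{OW21}, and the loadings are usually estimated from differences \citep{BN04,BLL21}.

For fractionally integrated panels, \citet{LV15}, \citet{Che22} and \citet{Erg23} work with differenced data, while \citet{KPS22} treat stationary long memory in factors and errors. \citet[theorem 1]{Har20} considers PC in levels. For factors of a common order $d\ge1/2$ and $I(0)$ errors, he states the bound $O_p(N^{-1}+T^{-2d})$. The closest work is \citet{AHT26}, who allow factors of different orders $d_j\neq1/2$, show that the eigenvalues are ordered by memory, and obtain the bound $O_p(N^{-1})$. Their errors have short memory and a well-conditioned sample covariance matrix, which requires $N\le T$. For persistent errors they recommend differencing.

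The two results for fractional data in levels are upper bounds, and both exclude persistent errors. They leave open how accurate the estimator is, how much idiosyncratic memory it tolerates, and whether another estimator does better. This paper answers the three questions.

First, we allow factors of different orders, errors of any order $\delta\ge0$, and any relative growth of $N$ and $T$. For every component with $d_j\ge1/2$ and every $\delta>0$, we prove matching upper and lower bounds. For $d_j>1/2$ they show that PC in levels are consistent if and only if regression on the true loadings is consistent and $\delta<(2d_j+1)/4$. For $\delta=0$, the term $T^{-2d}$ of \citet{Har20} improves to $T^{-2d-1}$.

Second, we find the minimax rate for the factor space when the factor paths are parameters and the serial covariance of the errors is unknown. PC in levels attain it if the least persistent factor exceeds the errors in order by more than $1/2$. PC based on differences attain it if the gap is below $1/2$.

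Third, we show that the data can make this choice. With $r$ factors, one uses levels if the $r$-th eigenvalue is more than $T$ times the next one, and differences otherwise.

The main tool is a non-degeneracy lemma for filtered fractional processes. It takes the place of the invariance principle, needs only four moments, and covers $d=1/2$.

Section \ref{s:model} sets out the model, section \ref{s:est} presents the results, and section \ref{s:con} concludes. Assumptions, formal statements and proofs are in appendices \ref{a:exact} and \ref{a:opt}.

\section{Fractional Factor Models with Persistent Errors}\label{s:model}
Write $(1-L)^a=\sum_{l\ge0}\pi_l(a)L^l$, and let $\Delta_+^ax_t=\sum_{l=0}^{t-1}\pi_l(a)x_{t-l}$ be the type II fractional difference. For $i=1,\dots,N$ and $t=1,\dots,T$ we observe
\begin{align}\label{model}
y_{i,t}=\lambda_i'f_t+e_{i,t},\qquad \Delta_+^{d_j}f_{j,t}=\zeta_{j,t},\qquad \Delta_+^{\delta}e_{i,t}=z_{i,t}.
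\end{align}
The number of factors $r$, their orders $d_1\ge\dots\ge d_r\ge0$, and $\delta\ge0$ are fixed. In matrices with $T$ rows, the model reads $Y=F\Lambda'+E$.

The inputs $\zeta_{j,t}$ and $z_{i,t}$ are linear in independent shocks with bounded fourth moments. They may be heteroskedastic, serially correlated and cross-correlated. The errors may have different orders, in which case $\delta$ is the largest. For $\delta=0$ the setup covers the Gaussian models in levels of \citet[sections 2.1 and 2.2]{Har20}. It does not cover the martingale difference shocks or the negative orders that \citet{AHT26} admit.

The sum of squares of an $I(a)$ series is of order
\begin{align*}
\tau(a)=\begin{cases}T& a<1/2,\\ T\log T& a=1/2,\\ T^{2a}&a>1/2.\end{cases}
\end{align*}
Limits are taken along an arbitrary sequence with $N,T\to\infty$. We write $x\lesssim_p y$ if $x\le O_p(1)\,y$, and $x\asymp_p y$ if also $y\lesssim_p x$. A useful benchmark is the cross-sectional regression of the data on the true loadings. Its mean squared error is $\asymp_p\tau(\delta)/(NT)$, which is $1/N$ for $\delta<1/2$.

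\section{Estimation}\label{s:est}
We begin with PC in levels, then bound the error of arbitrary estimators, and finally construct an estimator that meets this bound.

\subsection{Principal Components in Levels}
Let $\mu_1\ge\mu_2\ge\dots$ be the eigenvalues of $YY'/N$, with orthonormal eigenvectors $u_j$. The $j$-th component is $\hat F_j=\sqrt{\mu_j}\,u_j$, and $\hat F=(\hat F_1,\dots,\hat F_r)$. This is the usual estimator under the normalization $\hat\Lambda'\hat\Lambda=NI$. For a common $d>1/2$ and $\delta=0$, the estimator of \citet{Har20} differs from it by the scale factors $(\mu_j/T^{2d})^{1/2}\asymp_p1$. We measure the error by
\begin{align*}
R_j=\min_{h\in\mathbb R^r}\frac1T\sum_{t=1}^T(\hat f_{j,t}-h'f_t)^2,
\end{align*}
so that our lower bounds apply to every rotation. For $d_j\ge1/2$ and $\delta>0$, theorem \ref{t:exact} gives
\begin{align}\label{main}
R_j\asymp_p\begin{cases}
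\dfrac{\tau(\delta)}{NT}+T^{4\delta-2d_j-1}&\text{if } d_j>1/2\text{ and }\delta<d_j,\\[2ex]
\dfrac{\tau(\delta)}{NT}+\dfrac{T^{4\delta-2}}{(\log T)^2}&\text{if } d_j=1/2\text{ and }\delta\le1/2,\\[2ex]
T^{2\delta-1}&\text{otherwise.}
\end{cases}
\end{align}
The orders of the other factors do not enter, even if some of them are below $\delta$.

The term that does not involve $N$ is a bias. It arises because the serial covariance matrix of the errors moves the factors out of their own span. The same mechanism makes PC inconsistent for fixed $T$ \citep{Bai03}.

For $d_j>1/2$ there are three regimes. If $\delta<(2d_j+1)/4$, the component is consistent whenever the benchmark is. If $(2d_j+1)/4\le\delta<d_j$, it is inconsistent however fast $N$ grows, although its uncentered $R^2$ on the true factors tends to one. If $\delta\ge d_j$, a non-vanishing share of the component lies outside the factor space, which is a fractional version of the phenomenon of \citet{OW21}.

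For $\delta=0$ and $d_j>1/2$, theorem \ref{t:exact} gives $R_j\lesssim_pN^{-1}+T^{-2d_j-1}$. At $d_j=1$ this exponent is anticipated by the condition $N/T^3\to0$ in the pointwise limit theory of \citet{Bai04}. If the errors satisfy only the moment conditions of \citet{Har20}, proposition \ref{p:mom} still improves his bound to $N^{-1}+T^{-2d_j-1/2}$.

\subsection{A Lower Bound for All Estimators}
For an arbitrary $T\times r$ estimator $\check F$ we use the loss
\begin{align*}
\loss(\check F)=\min_{A\in\mathbb R^{r\times r}}\frac1T\sum_{t=1}^T\norm{f_t-A'\check f_t}^2,
\end{align*}
which cannot be reduced by shrinking $\check F$. With $d=d_r$, theorems \ref{t:low} and \ref{t:up} show that the minimax rate is
\begin{align}\label{rho}
\varrho_{NT}=\frac{\tau(\delta)}{NT}+\frac{T^{2\delta-1}}{\tau(d-\delta)}
\end{align}
whenever this expression is bounded. A uniformly consistent estimator exists if and only if $\varrho_{NT}\to0$. The second term vanishes exactly when $\delta<\max\{1,(2d+1)/4\}$ or $(d,\delta)=(3/2,1)$. Hence, for $d>3/2$ no estimator has a better threshold than PC in levels, while for $1/2<d<3/2$ the threshold can be raised to one.

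The worst case is taken jointly over factor paths and error covariances. We make no claim of optimality for narrower models, such as those with parametric error dynamics.

\subsection{Levels or Differences}
For $b\ge0$, let $\hat\Lambda^{(b)}$ be the PC loadings of the panel $\Delta_+^by_{i,t}$, normalized as above, and put $\hat F^{(b)}=Y\hat\Lambda^{(b)}/N$. Thus $\hat F^{(0)}=\hat F$. The choice $b=1$ is essentially the estimator of \citet{BN04} and \citet{BLL21}, and differencing by $b=\delta$ is suggested by \citet{AHT26}. Theorem \ref{t:up} shows that $\hat F^{(\delta)}$ attains \eqref{rho}.

Suppose now that only $r$ and an upper bound $\bar\delta\ge\delta$ are known, for instance $\bar\delta=2$. Define
\begin{align}\label{rule}
\hat F^*=\begin{cases}\hat F&\text{if }\mu_r>T\mu_{r+1},\\ \hat F^{(\bar\delta)}&\text{otherwise.}\end{cases}
\end{align}
Eigenvalue ratios are familiar from \citet{AH13}, who use them to count factors. Here the ratio measures the memory gap. By theorem \ref{t:up}, $\hat F^*$ attains \eqref{rho} for all $d-\delta\ne1/2$, and it loses at most a factor $\log T$ if $d-\delta=1/2$. Table \ref{tab} illustrates the gain.

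\begin{table}[h]
\centering
\begin{tabular}{c|cc}
\hline
$\delta$&PC in levels (exact order)&$\hat F^*$ (minimax rate)\\ \hline
$1/4$&$N^{-1}+T^{-2}$&$N^{-1}+T^{-2}$\\
$5/8$&$T^{1/4}N^{-1}+T^{-1/2}$&$T^{1/4}N^{-1}+T^{-3/4}$\\
$3/4$&$T^{1/2}N^{-1}+1$&$T^{1/2}N^{-1}+T^{-1/2}$\\
$7/8$&$T^{3/4}N^{-1}+T^{1/2}$&$T^{3/4}N^{-1}+T^{-1/4}$\\ \hline
\end{tabular}
\caption{Order of the loss $\loss$ for $I(1)$ factors and $I(\delta)$ errors.}\label{tab}
\end{table}

\section{Conclusion}\label{s:con}
Principal components in levels tolerate nonstationary idiosyncratic errors, but only of order below $(2d+1)/4$. They attain the minimax rate when the memory gap exceeds one half, and a single eigenvalue ratio indicates when to switch to differences.

Some questions remain open. For components with $d_j<1/2$ we have only an upper bound on the bias, and theorem \ref{t:exact} does not cover $\delta=1/2>d_j$. We do not know whether the logarithmic cost of adaptation at $d-\delta=1/2$ can be avoided. It would also be useful to combine \eqref{rule} with an estimator of $r$ that is valid under persistent errors.

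\appendix
\section{Exact Rate of Principal Components in Levels}\label{a:exact}
We write $\norm\cdot$ for the Euclidean and spectral norms, $\fro\cdot$ for the Frobenius norm, and $s_k(A)$ for the $k$-th largest singular value. $P_A$ is the projection on the column space of $A$, and $P_A^\perp=I-P_A$. The positive constants $c,C$ do not depend on $N,T$ and may change from line to line. We use the standard inequalities \citep[chapter 3]{HJ91}
\begin{align*}
s_{k+l-1}(A+B)\le s_k(A)+s_l(B),\qquad s_{k+l-1}(AB)\le s_k(A)s_l(B),
\end{align*}
and the inequality $\fro{A-B}^2\ge\sum_k(s_k(A)-s_k(B))^2$ of \citet{Mir60}.

Let $K_a$ be the lower triangular $T\times T$ matrix with entries $\pi_{t-s}(-a)$, so that $K_aK_b=K_{a+b}$. By \eqref{model}, the columns of $F$ are $F_j=K_{d_j}\zeta_j$, and $E=K_\delta Z$.

Call a random matrix $X$ \emph{weakly dependent} if $\vecop X=\Psi\varepsilon$, where $\Psi$ is deterministic with $\norm\Psi\le C$, and $\varepsilon$ is a finite or infinite sequence of independent variables with mean zero, variance one and fourth moments at most $C$. Call it \emph{regular} if in addition $\Var(\vecop X)\succeq cI$. Expanding the quadratic form in $\varepsilon$ shows that, for weakly dependent $X$, $x=\vecop X$ and deterministic $A$,
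\begin{align}\label{quad}
\Var(x'Ax)\le C\fro{\Psi'A\Psi}^2\le C\fro A^2.
\end{align}

\begin{assumption}[Factors]\label{as:f}
The $T\times r$ matrix $(\zeta_1,\dots,\zeta_r)$ is regular.
\end{assumption}
\begin{assumption}[Loadings]\label{as:l}
With probability tending to one, $\Sigma=\Lambda'\Lambda/N$ satisfies $cI\preceq\Sigma\preceq CI$.
\end{assumption}
\begin{assumption}[Errors]\label{as:e}
The $T\times N$ matrix $Z$ has the following properties.
\begin{enumerate}
\item It is weakly dependent.
\item $\Omega=\EE[ZZ']/N\succeq cI$.
\item With probability tending to one, $\Var(N^{-1/2}\vecop(Z\Lambda)\mid\Lambda)\succeq cI$.
\end{enumerate}
\end{assumption}
\begin{assumption}[Independence]\label{as:i}
$F$, $\Lambda$ and $Z$ are independent.
\end{assumption}

Parts 2 and 3 of assumption \ref{as:e} ensure that $\delta$ does not overstate the persistence of the errors. For example, let the $i$-th column of $E$ be $K_{\delta_i}$ times the $i$-th column of a regular matrix, with $0\le\delta_i\le\delta$. Part 1 holds because $\norm{K_{\delta_i-\delta}}\le2^\delta$. Parts 2 and 3 hold if at least $cN$ series have $\delta_i=\delta$ and their loadings satisfy $\sum\lambda_i\lambda_i'\succeq cNI$.

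Throughout we work on the events in assumptions \ref{as:l} and \ref{as:e}, and we define
\begin{gather*}
\Gamma=\EE[EE']/N=K_\delta\Omega K_\delta',\qquad W=E\Lambda(\Lambda'\Lambda)^{-1},\qquad v=\tau(\delta)/N,\\
B_Z=ZP_\Lambda^\perp Z'/N,\qquad B=EP_\Lambda^\perp E'/N=K_\delta B_ZK_\delta',\qquad D=\operatorname{diag}\big(\tau(d_l)^{1/2}\big)_{l\le r}.
\end{gather*}
Here $W$ is the error of the regression on the true loadings.

A sequence of $T\times T$ matrices $A$ has \emph{order} $a\ge0$ if, for large $T$,
\begin{align*}
s_k(A)\le C(T/k)^a\quad\text{for }k\le T,\qquad s_k(A)\ge c(T/k)^a\quad\text{for }k\le cT.
\end{align*}
Then $\fro A^2\asymp\tau(a)$. Multiplication by a projection of bounded corank preserves the order.

\begin{lemma}[Fractional filters]\label{l:sv}
For real $a$, $K_a$ has order $\max(a,0)$. Under assumption \ref{as:e}, $\Gamma K_a$ has order $a+2\delta$ for all $a\ge0$.
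\end{lemma}
\begin{proof}
\emph{Upper bounds.} For $0<a<1$ the coefficients $\pi_l(-a)$ are positive, decreasing and $O((1+l)^{a-1})$. Splitting the sum at $l=1/|\omega|$ and summing the tail by parts gives
\begin{align*}
\Big|\sum_{l<T}\pi_l(-a)e^{\mathrm il\omega}\Big|\le C\min(T,1/|\omega|)^a,\qquad|\omega|\le\pi.
\end{align*}
$K_a$ is a submatrix of the $2T\times2T$ circulant whose eigenvalues are these sums at $\omega=\pi n/T$, $-T<n\le T$. Hence $s_k(K_a)\le C(T/k)^a$. The product inequality extends the bound to all $a\ge0$. Since $\norm\Omega\le C$, it also gives the upper bound for $\Gamma K_a=K_\delta\Omega K_\delta'K_a$.

\emph{Lower bounds.} Let $a\ge0$ and fix an integer $q\ge\max(a,\delta,1)$. We claim that for each $k\le T$ there is a $k$-dimensional space $V_k\subset\mathbb R^T$ with
\begin{align}\label{test}
\norm{K_{-b}x}\le C(k/T)^b\norm x\qquad\text{for }x\in V_k,\ 0\le b\le q.
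\end{align}
Extend $x$ by zero to $\mathbb Z$. By Parseval's identity and H\"older's inequality,
\begin{align*}
\norm{K_{-b}x}\le\norm{(1-L)^bx}_{\ell^2(\mathbb Z)}\le\norm x^{1-b/q}\norm{(1-L)^qx}_{\ell^2(\mathbb Z)}^{b/q}.
\end{align*}
In particular $\norm{K_{-b}}\le2^b$, so any space will do if $n=\lfloor T/k\rfloor$ is below a fixed constant. For larger $n$, take a smooth $\phi\ne0$ supported in $[1/4,3/4]$, and let $V_k$ be spanned by the vectors $(\phi(t/n-i))_{t\le T}$, $i=0,\dots,k-1$. They have disjoint supports and squared norms at least $cn$. Their $q$-th differences have disjoint supports and squared norms at most $Cn^{1-2q}$. This proves \eqref{test}.

For $x\in V_k$ and $y=K_{-a}x$ we obtain $\norm{K_ay}=\norm x\ge c(T/k)^a\norm y$. Moreover, $\norm x^2=(K_\delta'x)'K_{-\delta}x$ and \eqref{test} give $\norm{K_\delta'x}\ge c(T/k)^\delta\norm x$. Therefore
\begin{align*}
\norm{\Gamma K_ay}\ge\frac{x'\Gamma x}{\norm x}\ge c(T/k)^{2\delta}\norm x\ge c(T/k)^{a+2\delta}\norm y.
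\end{align*}
As $y$ ranges over a $k$-dimensional space, both lower bounds follow from the max-min principle. Finally, for $a<0$ we have $\norm{K_a}\le2^{-a}$ and $s_k(K_a)=1/s_{T+1-k}(K_{-a})\ge c$ for $k\le T/2$.
\end{proof}

The next lemma shows that filters of different orders give linearly independent outputs in the limit, even when they are applied to the same input.

\begin{lemma}[Non-degeneracy]\label{l:nd}
Let $(\zeta_1,\dots,\zeta_r)$ be regular, and let $A_l$ be deterministic of order $a_l$. Then all singular values of the matrix $X$ with columns $A_l\zeta_l/\sqrt{\tau(a_l)}$, $l\le r$, are $\asymp_p1$. This remains true after appending the columns $\tilde A_l\zeta_l/\sqrt{\tau(\tilde a_l)}$, $l\le r$, where $\tilde A_l$ is deterministic of order $\tilde a_l>a_l$. The bounds depend only on $r$, the orders, and the constants in the definitions.
\end{lemma}
\begin{proof}
We prove the version with $2r$ columns. For the other, omit the $\tilde A_l$ and step 2. Since $\EE\fro X^2\le C$, only the smallest singular value needs attention. Fix an integer $k$ and let $T$ be large relative to $k$. Below, $c$ and $C$ do not depend on $k$.

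\emph{Step 1: removing the leading directions.} Let $Q$ project on the orthogonal complement of the first $k$ left singular vectors of all $2r$ matrices. If $A$ is one of these matrices and has order $a$, then $s_{i+2rk}(A)\le s_i(QA)\le s_{i+k}(A)$. Thus, for some integer $T'\ge cT$,
\begin{align}\label{prof}
c(T/n)^a\le s_{n-k}(QA)\le C(T/n)^a,\qquad k<n\le k+T'.
\end{align}
It follows that, with a constant $c_k>0$ that may depend on $k$,
\begin{align}\label{flat}
\norm{QA}\le Ck^{-1/2}\fro{QA},\qquad\fro{QA}^2\ge c_k\tau(a).
\end{align}

\emph{Step 2: two filters of different order are not collinear.} We show that for all $\alpha,\beta$,
\begin{align}\label{angle}
\fro{\alpha QA_l+\beta Q\tilde A_l}^2\ge c\big(\alpha^2\fro{QA_l}^2+\beta^2\fro{Q\tilde A_l}^2\big).
\end{align}
Assume $\alpha\beta\ne0$. For $k<n\le k+T'$, put $x_n=|\alpha|s_{n-k}(QA_l)$, $y_n=|\beta|s_{n-k}(Q\tilde A_l)$ and $w_n=x_n^2+y_n^2$. Let $J$ be the set of $n$ with $1/2\le y_n/x_n\le2$. Outside $J$ we have $(x_n-y_n)^2\ge w_n/5$. By Mirsky's inequality, the left side of \eqref{angle} is therefore at least $\frac15\sum_{n\notin J}w_n$.

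Suppose that $J$ is not empty, and let $n_0=\min J$. By \eqref{prof}, $y_n/x_n$ is within constant factors of $|\beta/\alpha|(T/n)^{\tilde a_l-a_l}$. Hence $J\subset[n_0,mn_0]$ for an integer $m$ that does not depend on $k,T,\alpha,\beta$. If $2mn_0\le T'$, the interval $(mn_0,2mn_0]$ lies in the index range. Otherwise $n_0/2>T'/(4m)>k$, and $[n_0/2,n_0)$ lies in the index range. In either case we have found at least $n_0/3$ indices outside $J$ at which, by \eqref{prof}, $w_n\ge c\max_{n'\in J}w_{n'}$. Thus $\sum_{n\in J}w_n\le C\sum_{n\notin J}w_n$.

The left side of \eqref{angle} is consequently at least $c\sum_nw_n$. The $T'$ largest singular values carry at least the fraction $T'/T$ of a squared Frobenius norm, which proves \eqref{angle}.

\emph{Step 3: concentration.} Let $\tilde X$ have the columns $QA_l\zeta_l/\fro{QA_l}$ and $Q\tilde A_l\zeta_l/\fro{Q\tilde A_l}$. Regularity gives $\EE\norm{\sum_lM_l\zeta_l}^2\ge c\sum_l\fro{M_l}^2$ for any deterministic $M_l$. Together with \eqref{angle}, this yields $\EE\tilde X'\tilde X\succeq cI$. By \eqref{flat}, each entry of $\tilde X'\tilde X$ is a quadratic form in $\vecop(\zeta_1,\dots,\zeta_r)$ whose matrix has Frobenius norm at most $Ck^{-1/2}$. By \eqref{quad} and Chebyshev's inequality, $\tilde X'\tilde X\succeq(c/2)I$ with probability at least $1-C/k$. On this event, \eqref{flat} gives $X'X\succeq X'QX\succeq(c\,c_k/2)I$. Since $k$ is arbitrary, the lemma follows.
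\end{proof}

\begin{corollary}\label{c:nd}
Under assumptions \ref{as:f}--\ref{as:i}, for each fixed $b\ge0$ and uniformly in $g\in\mathbb R^r$,
\begin{gather}
\norm{Fg}\asymp_p\norm{Dg},\qquad s_j(K_{-b}F)^2\asymp_p\tau(d_j-b)\quad(j\le r),\label{C1}\\
\norm{P_F^\perp\Gamma Fg}^2\asymp_p\norm{\Gamma Fg}^2\asymp_p\sum_{l\le r}g_l^2\tau(d_l+2\delta)\quad\text{if }\delta>0,\label{C2}\\
\norm{P_{[F,\Gamma F]}^\perp Wg}^2\asymp_p\norm{Wg}^2\asymp_pv\norm g^2.\label{C3}
\end{gather}
Statement \eqref{C1} needs only assumption \ref{as:f}.
\end{corollary}
\begin{proof}
We apply lemmas \ref{l:sv} and \ref{l:nd}. For \eqref{C1}, take $A_l=K_{d_l-b}$. For \eqref{C2}, take $A_l=K_{d_l}$ and $\tilde A_l=\Gamma K_{d_l}$, and note that $\norm{P_F^\perp\Gamma Fg}=\min_x\norm{Fx+\Gamma Fg}$. For \eqref{C3}, condition on $(F,\Lambda)$ and write $W=N^{-1/2}K_\delta(N^{-1/2}Z\Lambda)\Sigma^{-1}$. The matrix $N^{-1/2}Z\Lambda$ is regular, and both $K_\delta$ and $P^\perp_{[F,\Gamma F]}K_\delta$ have order $\delta$, with non-random constants.
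\end{proof}

\begin{lemma}[Error moments]\label{l:err}
Under assumptions \ref{as:l}--\ref{as:i}, we have $\fro W^2\lesssim_pv$ and
\begin{gather}
\norm\Gamma\le CT^{2\delta},\qquad\norm{B-\Gamma}\lesssim_p\sqrt{v\tau(\delta)},\qquad\norm{(B-\Gamma)P_F}\lesssim_pT^\delta\sqrt v,\label{E1}\\
\norm{B_Z}=o_p(T),\qquad\norm{K_\delta B_Z}\lesssim_pT^\delta+\sqrt{Tv},\label{E2}\\
\PP\big(s_{r+1}(B)\ge cT^{2\delta}\big)\to1.\label{E3}
\end{gather}
\end{lemma}
\begin{proof}
Condition on $(F,\Lambda)$. Weak dependence gives $\EE\fro{A'ZM}^2\le C\fro A^2\fro M^2$ for fixed $A$ and $M$. This proves the bound on $W$, and it shows that $\EE\fro{A'ZP_\Lambda}^2\le C\fro A^2$. For vectors $x,y$, \eqref{quad} gives $\Var(x'ZZ'y/N)\le C\norm x^2\norm y^2/N$. Since $B_Z=ZZ'/N-ZP_\Lambda Z'/N$, any matrices $A_1,A_2$ that are functions of $(F,\Lambda)$ satisfy
\begin{align*}
\fro{A_1'(B_Z-\Omega)A_2}\lesssim_pN^{-1/2}\fro{A_1}\fro{A_2}.
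\end{align*}
By lemma \ref{l:sv}, $\norm{K_\delta}\le CT^\delta$ and $\fro{K_\delta}^2\le C\tau(\delta)$. Choosing $A_1,A_2$ among $I$, $K_\delta'$ and $K_\delta'P_F$ gives \eqref{E1} and \eqref{E2}.

For \eqref{E3}, let $V$ hold the first $r+1$ eigenvectors of $\Gamma$. Then $V'\Gamma V\succeq cT^{2\delta}I$ by lemma \ref{l:sv}. The choice $A_1=A_2=K_\delta'V$ gives $\norm{V'(B-\Gamma)V}=o_p(T^{2\delta})$.
\end{proof}

\begin{theorem}[Exact rate of principal components]\label{t:exact}
Let assumptions \ref{as:f}--\ref{as:i} hold. For $j\le r$ define $h_j=\mu_j^{-1}\Sigma(F+W)'\hat F_j$, and let $H=(h_1,\dots,h_r)$.
\begin{enumerate}
\item[(a)] If $T^{2\delta}=o(\tau(d_j))$, that is, if $\delta<\max(d_j,1/2)$ or $\delta=d_j=1/2$, then $\mu_j\asymp_p\tau(d_j)$ and
\begin{align*}
\frac{\tau(\delta)}{NT}\lesssim_pR_j\le\frac1T\norm{\hat F_j-Fh_j}^2\lesssim_p\frac{\tau(\delta)}{NT}+\frac{T^{4\delta-1}}{\tau(d_j)}.
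\end{align*}
If the condition holds for $j=r$, then $H$ and $H^{-1}$ are $O_p(1)$.
\item[(b)] If, in addition to the condition in (a), $d_j\ge1/2$ and $\delta>0$, then
\begin{align*}
R_j\asymp_p\frac{\tau(\delta)}{NT}+\frac{T^{2d_j+4\delta-1}}{\tau(d_j)^2}.
\end{align*}
\item[(c)] If $\delta>1/2$ and $\delta\ge d_j$, then $R_j\asymp_p\mu_j/T\asymp_pT^{2\delta-1}$.
\end{enumerate}
In particular, for $d_j>1/2$ we have $R_j\xrightarrow{p}0$ if and only if $\tau(\delta)=o(NT)$ and $\delta<(2d_j+1)/4$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{t:exact}]
Put $G=F+W$. Then $Y=G\Lambda'+EP_\Lambda^\perp$, so $YY'/N=G\Sigma G'+B$ with $B\succeq0$. Consequently,
\begin{align}\label{eig}
\max\{c\,s_j(G)^2,s_j(B)\}\le\mu_j\le Cs_j(G)^2+\norm B,\qquad|s_j(G)-s_j(F)|\le\norm W.
\end{align}
This also holds for $j=r+1$, with $s_{r+1}(G)=s_{r+1}(F)=0$. The eigenvalue equation gives the identities
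\begin{gather}
\hat F_j-Fh_j=Wh_j+\mu_j^{-1}B\hat F_j,\label{I1}\\
h_i'\Sigma^{-1}h_j=1\{i=j\}-(\mu_i\mu_j)^{-1/2}u_i'Bu_j.\label{I2}
\end{gather}
By \eqref{I2}, $\norm{h_j}\le C$. Since $\norm{\hat F_j}^2=\mu_j$, \eqref{I1} and lemma \ref{l:err} yield
\begin{align}\label{basic}
\norm{\hat F_j-Fh_j}^2\lesssim_pv+\frac{T^{4\delta}+v\tau(\delta)}{\mu_j}.
\end{align}
In the rest of the proof we write $\hat F_j=Fg+\rho$ with $\rho=P_F^\perp\hat F_j$, so that $TR_j=\norm\rho^2$.

\emph{Part (a).} The condition implies $\tau(\delta)\le C\tau(d_j)$. Hence $\norm W^2$ and $\norm B$ are $o_p(\tau(d_j))$, and \eqref{C1} and \eqref{eig} give $\mu_j\asymp_p\tau(d_j)$. The upper bound now follows from \eqref{basic}. By \eqref{I2}, $\norm{h_j}\asymp_p1$. If the condition holds for $j=r$, then $H'\Sigma^{-1}H=I+o_p(1)$, which gives the claim about $H$.

For the lower bound, apply $P_F^\perp$ to \eqref{I1}:
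\begin{align*}
(I-\mu_j^{-1}P_F^\perp B)\rho=\xi+\mu_j^{-1}P_F^\perp(B-\Gamma)Fg,\qquad\xi=P_F^\perp(Wh_j+\mu_j^{-1}\Gamma Fg).
\end{align*}
Since $\norm{Fg}\le\sqrt{\mu_j}$, \eqref{E1} shows that the term containing $B-\Gamma$ has norm $\lesssim_pT^\delta\sqrt{v/\mu_j}=o_p(\sqrt v)$. By \eqref{C3},
\begin{align*}
\norm\xi\ge\norm{P_{[F,\Gamma F]}^\perp Wh_j}\asymp_p\norm{Wh_j}\asymp_p\sqrt v.
\end{align*}
As $\norm B/\mu_j=o_p(1)$, we conclude that $\norm\rho=(1+o_p(1))\norm\xi$. Furthermore, $\mu_j^{-1}\norm{P_F^\perp\Gamma Fg}\le\norm\xi+\norm{Wh_j}\lesssim_p\norm\xi$. The two parts of $\xi$ therefore cannot cancel, and
\begin{align}\label{twoterm}
\norm\rho^2\asymp_pv+\tau(d_j)^{-2}\norm{P_F^\perp\Gamma Fg}^2.
\end{align}
This completes (a).

\emph{Part (b).} By \eqref{twoterm} and \eqref{C2}, it suffices to show that
\begin{align}\label{S}
S:=\sum_{l\le r}g_l^2\tau(d_l+2\delta)\asymp_pT^{2d_j+4\delta}.
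\end{align}
Part (a) gives $\norm{\hat F_j-Fh_j}^2=o_p(\tau(d_j))$. Since $\norm{Fg}^2=\mu_j-\norm\rho^2$ and $F(g-h_j)=P_F(\hat F_j-Fh_j)$, \eqref{C1} implies
\begin{align}\label{g}
\norm{Dg}^2\asymp_p\tau(d_j),\qquad\norm{D(g-h_j)}^2=o_p(\tau(d_j)).
\end{align}
If $d_l<d_j$, then $\tau(d_l)=o(\tau(d_j))$ because $d_j\ge1/2$. As $h_j$ is bounded, such an index has $g_l^2\tau(d_l)=o_p(\tau(d_j))$. Hence $\sum_{l:\,d_l\ge d_j}g_l^2\tau(d_l)\asymp_p\tau(d_j)$. Moreover, since $\delta>0$,
\begin{align*}
\frac{\tau(d_l+2\delta)}{\tau(d_l)}=\begin{cases}T^{4\delta}&d_l>1/2,\\T^{4\delta}/\log T&d_l=1/2,\\o(T^{4\delta}/\log T)&d_l<1/2.\end{cases}
\end{align*}
This proves the lower bound in \eqref{S}, and also the upper bound if $d_j>1/2$.

It remains to prove the upper bound for $d_j=1/2$. By \eqref{g}, the indices with $d_l\le1/2$ contribute $O_p(T^{1+4\delta})$ to $S$. Let a subscript $+$ select the indices with $d_l>1/2$. We must show that $\norm{D_+g_+}^2\lesssim_pT$. The definition of $h_j$ gives
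\begin{align*}
F'Fg=F'\hat F_j=\mu_j\Sigma^{-1}h_j-W'\hat F_j=O_p(T\log T).
\end{align*}
Let $d_l>1/2\ge d_m$. The singular value decomposition, the Cauchy--Schwarz inequality and lemma \ref{l:sv} give
\begin{align*}
\EE|F_l'F_m|\le C\sum_ks_k(K_{d_l}'K_{d_m})\le C\tau\big((d_l+d_m)/2\big).
\end{align*}
By \eqref{g}, $g_m=O_p(1)$ if $d_m=1/2$, and $g_m=O_p(\sqrt{\log T})$ if $d_m<1/2$. In both cases $F_l'F_mg_m=O_p(T^{d_l+1/2})$. Since also $T\log T=o(T^{d_l+1/2})$, we obtain $\norm{D_+^{-1}F_+'F_+g_+}\lesssim_p\sqrt T$. By \eqref{C1}, the inverse of $D_+^{-1}F_+'F_+D_+^{-1}$ is $O_p(1)$. Hence $\norm{D_+g_+}\lesssim_p\sqrt T$, as required.

\emph{Part (c).} Now $\tau(\delta)=T^{2\delta}$, and \eqref{eig}, \eqref{C1} and lemma \ref{l:err} give $\mu_j\asymp_pT^{2\delta}$. The upper bound follows from $\norm\rho^2\le\mu_j$.

For the lower bound, put $\epsilon=\norm\rho+\sqrt v$. By \eqref{I1} and \eqref{E1},
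\begin{align}\label{spur}
\norm{F(g-h_j)-\mu_j^{-1}\Gamma Fg}\lesssim_p\epsilon.
\end{align}
Applying $P_F^\perp$ gives $\mu_j^{-1}\norm{P_F^\perp\Gamma Fg}\lesssim_p\epsilon$. By \eqref{C2}, it follows that $\mu_j^{-1}\norm{\Gamma Fg}\lesssim_p\epsilon$ and $\norm{D_+g_+}\lesssim_p\epsilon$. Returning to \eqref{spur} and using \eqref{C1}, we find $\norm{D(g-h_j)}\lesssim_p\epsilon$. Thus $|g_l|\tau(d_l)^{1/2}\lesssim_p\epsilon+\sqrt{T\log T}$ whenever $d_l\le1/2$. Altogether,
\begin{align*}
T^\delta\asymp_p\norm{\hat F_j}\lesssim_p\norm{Dg}+\norm\rho\lesssim_p\norm\rho+\sqrt v+\sqrt{T\log T}.
\end{align*}
The last two terms are $o(T^\delta)$, so $T^\delta\lesssim_p\norm\rho$.

The final assertion follows from (a) if $\delta=0$, from (b) if $0<\delta<d_j$, and from (c) if $\delta\ge d_j$.
\end{proof}

The next result does not require the errors to be linear. Its moment conditions are implied by assumptions 2 and 3 of \citet{Har20}.

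\begin{proposition}[Moment conditions only]\label{p:mom}
Let assumptions \ref{as:f}, \ref{as:l} and \ref{as:i} hold, with $\EE\norm{\lambda_i}^2\le C$. Suppose that the errors have mean zero and that, with $\Gamma=\EE[EE']/N$,
\begin{gather*}
\max_t\Gamma_{tt}\le C,\qquad\sum_{s,t}|\Gamma_{st}|\le CT,\\
\max_t\sum_{i,k}|\EE e_{i,t}e_{k,t}|\le CN,\qquad\max_{s,t}\Var\Big(\sum_ie_{i,s}e_{i,t}\Big)\le CN.
\end{gather*}
Then $H$ and $H^{-1}$ are $O_p(1)$, and $T^{-1}\norm{\hat F_j-Fh_j}^2\lesssim_pN^{-1}+T^{-1/2}/\tau(d_j)$ for all $j\le r$.
\end{proposition}
\begin{proof}
The conditions give $\fro W^2\lesssim_pT/N$ and $\norm\Gamma\le\fro\Gamma\le C\sqrt T$. Since $B=EE'/N-W\Sigma W'$, they also give $\norm{B-\Gamma}\lesssim_pT/\sqrt N$. Hence $\norm B=o_p(T)$. The relations \eqref{eig}--\eqref{I2} are purely algebraic. Together with \eqref{C1}, they yield $\mu_j\asymp_p\tau(d_j)$, the claim about $H$, and $\norm{Dh_j}^2\asymp_p\norm{Fh_j}^2\lesssim_p\mu_j$.

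Next, $\EE f_{l,t}^2\le C\sum_{n<T}\pi_n(-d_l)^2\le C\tau(d_l)/T$, so $\EE F_l'\Gamma F_l\le C\tau(d_l)$. Therefore
\begin{align*}
\norm{\Gamma Fh_j}^2\le\norm\Gamma\,\norm{\Gamma^{1/2}FD^{-1}}^2\norm{Dh_j}^2\lesssim_p\sqrt T\mu_j.
\end{align*}
Rewrite \eqref{I1} as $(I-B/\mu_j)(\hat F_j-Fh_j)=Wh_j+BFh_j/\mu_j$. The squared norm of the right side is $\lesssim_pT/N+T^2/(N\mu_j)+\sqrt T/\mu_j$, and the result follows.
\end{proof}

\section{Optimal Estimation of the Factor Space}\label{a:opt}
Fix $d\ge0$ and $\bar\delta\ge\delta$. We now treat the factors as parameters.

\begin{assumption}[Factor paths]\label{as:p}
$F$ is deterministic, and $s_r(K_{-b}F)^2\ge c\,\tau(d-b)$ for $b\in\{0,\delta,\bar\delta\}$.
\end{assumption}

By \eqref{C1}, paths generated under assumption \ref{as:f} with $d_r=d$ satisfy these inequalities with limiting probability arbitrarily close to one if $c$ is small. Note that $\loss(\check F)=T^{-1}\fro{P_{\check F}^\perp F}^2$. The next proof uses the standard reductions to a Bayes problem and to two hypotheses \citep[see][chapter 2]{Tsy09}.

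\begin{theorem}[Minimax lower bound]\label{t:low}
For every sequence of estimators $\check F$ there is a sequence of models with Gaussian errors that satisfies assumptions \ref{as:l}--\ref{as:p} and for which
\begin{align*}
\PP\big(\loss(\check F)\ge c\min(\varrho_{NT},1)\big)\ge1/2
\end{align*}
for all large $N,T$. None of the constants depends on the estimator, which may use $d$ and $\delta$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{t:low}]
By \eqref{C1} there is a deterministic $F^0$ with $s_r(K_{-b}F^0)^2\asymp\tau(d-b)$ for $b\in\{0,\delta,\bar\delta\}$. After multiplication by a constant, it satisfies assumption \ref{as:p}. Put $X=K_{-\delta}F^0$ and $\kappa=s_r(X)^2\asymp\tau(d-\delta)$. Choose a unit vector $a\in\mathbb R^r$ with $\norm{Xa}^2=\kappa$, and define
\begin{align*}
\mathcal W=\{w\in\mathbb R^T:(K_{-b}F^0)'K_{\delta-b}w=0\text{ for }b=0,\delta,\bar\delta\},\qquad F^w=F^0+K_\delta wa'.
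\end{align*}
The space $\mathcal W$ has codimension at most $3r$. For $w\in\mathcal W$, the Gram matrix of $K_{-b}F^w$ is that of $K_{-b}F^0$ plus a positive semidefinite matrix, so $F^w$ satisfies assumption \ref{as:p}. We give one construction for each term of $\varrho_{NT}$. At each $(N,T)$, we use the one that belongs to the larger term.

\emph{First term.} Fix $\Lambda$ with $\Lambda'\Lambda=NI$, and let $Z$ have independent standard normal entries. Draw $w\sim\mathrm N(0,\Pi/N)$, where $\Pi$ projects on $\mathcal W$. Since $K_{-\delta}Y=X\Lambda'+w(\Lambda a)'+Z$, the posterior of $w$ is Gaussian with covariance $\Pi/(2N)$. Given $Y$, the vector $x=P_{\check F}^\perp F^wa$ is therefore Gaussian. By lemma \ref{l:sv}, its covariance has trace
\begin{align*}
\sigma^2=\frac{\fro{P_{\check F}^\perp K_\delta\Pi}^2}{2N}\ge\frac1{2N}\sum_{k>4r}s_k(K_\delta)^2\ge cv.
\end{align*}
A Gaussian vector with any mean and with covariance eigenvalues $\sigma_k^2$ satisfies, for $\theta>0$,
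\begin{align*}
\EE e^{-\theta\norm x^2}\le\prod_k(1+2\theta\sigma_k^2)^{-1/2}\le(1+2\theta\sigma^2)^{-1/2}.
\end{align*}
With $\theta=20/\sigma^2$, Markov's inequality gives $\PP(\norm x^2\le\sigma^2/20\mid Y)\le e/\sqrt{41}<1/2$. Now $T\loss(\check F)\ge\norm x^2$. Averaging over the prior shows that $\PP(\loss(\check F)\ge cv/T)\ge1/2$ for some fixed $w\in\mathcal W$.

\emph{Second term.} By the min-max principle, there is $w\in\mathcal W$ with $\norm w=1/(8\sqrt\kappa)$ such that $y=K_\delta w$ satisfies
\begin{align*}
\norm y\ge s_{3r+1}(K_\delta)\norm w\ge cT^\delta/\sqrt\kappa.
\end{align*}
Let the $\lambda_i$ be independent $\mathrm N(0,I)$. The first model has factors $F^0$, and the columns of $Z$ are independent $\mathrm N(0,I)$. The second has factors $F^w$, and the columns of $Z$ are independent $\mathrm N(0,\Omega_1)$, where
\begin{align*}
\Omega_1=I-Xaw'-wa'X'-ww'.
\end{align*}
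For large $T$, $\norm{\Omega_1-I}\le1/4+1/(64\kappa)\le1/2$, so both models satisfy the assumptions. In both, the columns of $K_{-\delta}Y$ are independent $\mathrm N(0,XX'+I)$. The data thus have the same distribution under the two models.

Put $P=P_{\check F}^\perp$, which has corank at most $r$. Since $y$ is orthogonal to $F^0$ and $y=(F^w-F^0)a$,
\begin{align*}
\min\{s_r(F^0),\norm y\}=s_{r+1}([F^0,y])\le\norm{P[F^0,y]}\le2\fro{PF^0}+\fro{PF^w}.
\end{align*}
For every realization of $Y$, the loss under at least one of the two models is therefore no smaller than
\begin{align*}
\frac{\min\{s_r(F^0)^2,\norm y^2\}}{9T}\ge c\min\Big\{1,\frac{T^{2\delta-1}}{\tau(d-\delta)}\Big\}.
\end{align*}
For one of the models this happens with probability at least $1/2$.
\end{proof}

\begin{theorem}[Attainment and adaptation]\label{t:up}
Let assumptions \ref{as:l}--\ref{as:i} hold, together with either assumption \ref{as:p} or assumption \ref{as:f} with $d_r=d$.
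\begin{enumerate}
\item[(a)] If $T^{2\delta}=o(\tau(d))$, then $\loss(\hat F)\lesssim_p\tau(\delta)/(NT)+T^{4\delta-1}/\tau(d)$. This bound equals $\varrho_{NT}$ if $d-\delta>1/2$ or $\delta=0$. Under assumption \ref{as:f} with $d>1/2$ and $\delta>0$, it is the exact order.
\item[(b)] For $b\in\{\delta,\bar\delta\}$, $\loss(\hat F^{(b)})\lesssim_p\tau(\delta)/(NT)+T^{2\delta-1}/\tau(d-b)$. This bound equals $\varrho_{NT}$ if $b=\delta$ or $d-\delta<1/2$.
\item[(c)] If $d-\delta\ne1/2$, then $\loss(\hat F^*)\lesssim_p\varrho_{NT}$. If $d-\delta=1/2$, the same holds with the second term of $\varrho_{NT}$ multiplied by $\log T$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{t:up}]
Lemma \ref{l:err} and the relations \eqref{eig}--\eqref{basic} do not use assumption \ref{as:f}. We combine them with the inequality
\begin{align}\label{conv}
T\loss(\check F)\le\fro{\check F-FA}^2\norm{A^{-1}}^2,
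\end{align}
which holds for every invertible $A$.

\emph{Part (a).} As in the proof of theorem \ref{t:exact}(a), we have $\tau(d)\lesssim_p\mu_r$ and $H^{-1}=O_p(1)$. The upper bound follows from \eqref{basic} and \eqref{conv}. For exactness, recall that $\norm{P_{\hat F}^\perp P_F}=\norm{P_F^\perp P_{\hat F}}$ for two spaces of equal dimension. Hence
\begin{align*}
\loss(\hat F)\ge T^{-1}s_r(F)^2\norm{P_F^\perp u_r}^2=\frac{s_r(F)^2}{\mu_r}R_r\asymp_pR_r,
\end{align*}
and theorem \ref{t:exact}(b) applies.

\emph{Part (b).} Mark the quantities computed from $K_{-b}Y=(K_{-b}F)\Lambda'+K_{\delta-b}Z$ with a tilde. Then $\hat F_j^{(b)}=\sqrt{\tilde\mu_j}\,K_b\tilde u_j$ and $\tilde B=K_{\delta-b}B_ZK_{\delta-b}'$. Since $\norm{K_{\delta-b}}\le C$, we have $\norm{\tilde W}^2\lesssim_pT/N$, and \eqref{E2} gives $\norm{\tilde B}=o_p(T)$. By \eqref{eig}, $T\le\tau(d-b)\lesssim_p\tilde\mu_r$. By \eqref{I2}, $\tilde H$ and $\tilde H^{-1}$ are $O_p(1)$. Multiplying \eqref{I1} for the filtered panel by $K_b$ gives
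\begin{align*}
\hat F_j^{(b)}-F\tilde h_j=W\tilde h_j+\tilde\mu_j^{-1/2}K_\delta B_ZK_{\delta-b}'\tilde u_j.
\end{align*}
By \eqref{E2}, the squared norm of the right side is $\lesssim_pv+(T^{2\delta}+Tv)/\tau(d-b)$. The claim follows from \eqref{conv}.

\emph{Part (c).} Let $\mathcal A=\{\mu_r>T\mu_{r+1}\}$. By \eqref{eig}, $s_{r+1}(B)\le\mu_{r+1}\le\norm B$. By \eqref{E3}, $\mu_r\ge cT^{1+2\delta}$ on $\mathcal A$, apart from an event of vanishing probability. Since $\tau(\delta)\le CT^{1+2\delta}$, \eqref{E1} gives $\norm B=o_p(T^{1+2\delta})$. Thus $H^{-1}=O_p(1)$ on $\mathcal A$ by \eqref{I2}. From \eqref{basic} and \eqref{conv} we obtain $1_{\mathcal A}\loss(\hat F)\lesssim_pv/T+T^{2\delta-2}$. By (b), $\hat F^{(\bar\delta)}$ obeys the same bound. Hence, in all cases,
\begin{align}\label{always}
\loss(\hat F^*)\lesssim_pv/T+T^{2\delta-2}.
\end{align}
This proves (c) for $d-\delta\le1/2$.

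Let $d-\delta>1/2$, and split the sequence of pairs $(N,T)$ into two parts. Where $v\ge T^{2\delta-1}$, the right side of \eqref{always} is at most $2v/T\le2\varrho_{NT}$. Where $v<T^{2\delta-1}$, we have $v\tau(\delta)\le CT^{4\delta}$, so \eqref{E1} gives
\begin{align*}
T\mu_{r+1}\le T\norm B\lesssim_pT^{1+2\delta}=o(T^{2d}).
\end{align*}
Since $T^{2d}\lesssim_p\mu_r$, it follows that $\PP(\mathcal A)\to1$ along this part, and (a) completes the proof.
\end{proof}

\end{document}
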